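\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bD}{\overline{\Delta}}
\newcommand{\bt}{\overline{\theta}}
\newcommand{\bx}{\overline{x}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sig}{sig}

\title{Fast rates for averaged Adagrad on ill-conditioned problems,\\ with applications to logistic and quantile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adagrad is often recommended for ill-conditioned stochastic problems. Yet, under noise, its known guarantees are either of order $n^{-1/2}$ or depend on the smallest eigenvalue of the Hessian. We show that the averaged iterate of full-matrix Adagrad, without truncation or projection, has excess risk $O(\log n/n)$ with constants that do not involve this eigenvalue. We assume bounded gradients, a self-concordance type inequality, a second moment of the gradient comparable to the Hessian, and an initial preconditioner of order $\log n$. For well-specified logistic and quantile regression with bounded kurtosis and leverage of order $d$, the rate is $(d+\log n)/n$. For diagonal Adagrad the same holds with constants depending on the smallest eigenvalue of the Hessian rescaled to unit diagonal, and a counter-example shows that this dependence cannot be removed. For the dual averaging form of full-matrix Adagrad we obtain $O(\log^2 n/n)$ with parameters independent of $n$ and without the assumption on the second moment.
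\end{abstract}

\section{Introduction}
Many estimation problems ask for the minimizer $\theta\in\R^d$ of a convex function
\[
G(h)=\E[g(X,h)]
\]
from independent copies $X_1,X_2,\dots$ of $X$ that are seen once. The classical method is the stochastic gradient algorithm \citep{RM}, followed by averaging of the iterates \citep{PJ}. It is asymptotically efficient, but it uses one step size for all directions, and its finite-sample guarantees suffer when the Hessian $H=\nabla^2G(\theta)$ has small eigenvalues. For logistic regression, \citet{Bach14} bounds its excess risk by a multiple of $\min\{n^{-1/2},(\mu n)^{-1}\}$, where $\mu=\lambda_{\min}(H)$.

Adaptive algorithms replace the step size by a matrix. Stochastic Newton algorithms build it from second derivatives \citep{BGP}, whereas Adagrad \citep{DHS,MS} builds it from past gradients. \citet{GT} put forward both families as remedies for ill-conditioning and give non asymptotic bounds in quadratic mean for strongly convex objectives. For a truncated version of Adagrad with its usual steps they obtain the rate $n^{-1/2}$, with constants that blow up as the strong convexity constant goes to zero. This leaves open the question behind their work: does Adagrad actually remove the effect of ill-conditioning?

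The other results that we know do not settle it. Those derived from regret bounds are of order $n^{-1/2}$ under noise, and improve on the stochastic gradient algorithm through the dependence on the dimension \citep{DHS,LPZ}. The last iterate has no general rate on smooth convex problems \citep{OW}. Averaged variants with faster decreasing steps satisfy central limit theorems \citep{GLP,AH}, but these are not uniform in the conditioning. Rates close to $1/n$ without $\mu$ are known for algorithms designed for that purpose, such as the two-stage Newton method of \citet{BM} for logistic regression, or MetaGrad under a Bernstein condition on a bounded domain \citep{KGE}. In several experiments of \citet{BM}, Adagrad did about as well as their Newton method, although its theoretical rate was $n^{-1/2}$.

We prove that averaged Adagrad itself has the fast rate, with no dependence on $\mu$. The assumptions resemble those of \citet{GT}, but they are measured in the norm of $H$, gradients are bounded, and strong convexity is dropped. The results are as follows.
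\begin{itemize}
\item Suppose that the second moment of the gradient is comparable to $H$ and that the initial preconditioner is of order $\log n$. Then full-matrix Adagrad has excess risk $O(\log n/n)$ (Theorem~\ref{th:ada}). For logistic and quantile regression with the designs of Sections~\ref{sec:glm} and~\ref{sec:quant} and leverage of order $d$, the bound is of order $(d+\log n)/n$.
\item Under the same conditions, diagonal Adagrad has this rate when the ill-conditioning comes from the scales of the coordinates. When it comes from correlations, the error can be of order $n^{-1/2}$ already for $d=2$ (Proposition~\ref{prop:counter}).
\item The dual averaging form of full-matrix Adagrad has excess risk $O(\log^2n/n)$ with parameters that do not depend on $n$, even when the noise is degenerate (Theorem~\ref{th:da}).
\end{itemize}
We make no claim about the last iterate, unbounded gradients, or very small initial preconditioners.

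Informally, the step of Adagrad at time $k$ in a direction of curvature $\lambda$ is of order $(\eps^2+k\lambda)^{-1/2}$, where $\eps$ is the initial preconditioner. It stays constant in flat directions, which removes the initial error. It decreases like $k^{-1/2}$ in curved directions, which keeps the bias due to non-linearity small. The difficulty is that the preconditioner depends on the noise, does not commute with $H$, and need not be near its limit at time $n$. We never compare it with a limit. Instead we use a Lyapunov function in the dual variables which can only decrease when the preconditioner grows.

Several ingredients are borrowed. Summing the recursion goes back to \citet{PJ}, and bounding the linearization error by the excess risk to \citet{Bach10,Bach14}. The trace potential is from \citet{DHS}. \citet{FB} measure dual variables in the $H^{-1}$ norm for least squares with a fixed geometry.

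Section~\ref{sec:frame} lists the assumptions, and Section~\ref{sec:algo} presents the algorithms and main results. Sections~\ref{sec:glm} and~\ref{sec:quant} treat the two applications. Section~\ref{sec:proofs} contains the proofs. The technical lemmas and the counter-example are proved in the appendices.

\section{Framework}\label{sec:frame}
The function $G$ is convex and differentiable, with minimizer $\theta$. We write $\nabla_hg(X,h)$ for a measurable gradient or subgradient with expectation $\nabla G(h)$. Let $H$ be a positive definite matrix, which is $\nabla^2G(\theta)$ in the applications. For a positive definite $N$, set $\|x\|_N^2=x^TNx$, and abbreviate $\|x\|_*=\|x\|_{H^{-1}}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\preceq$ is the Loewner order. The excess risk and the error that we bound are
\[
V(h)=G(h)-G(\theta),\qquad \cR(h)=V(h)+\|h-\theta\|_H^2 .
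\]
\begin{itemize}
\item[\textbf{(A1)}] There are $B,b,\sigma>0$ such that for all $h$, almost surely $\|\nabla_hg(X,h)\|\le B$ and $\|\nabla_hg(X,h)\|_*\le b$, and $\E\|\nabla_hg(X,h)\|_*^2\le\sigma^2$.
\item[\textbf{(A2)}] There is $M\ge0$ such that $\|\nabla G(h)-H(h-\theta)\|_*\le M\,V(h)$ for all $h$.
\item[\textbf{(A3)}] There are $0<\alpha\le\rho$ such that $\alpha H\preceq\E[\nabla_hg(X,h)\nabla_hg(X,h)^T]\preceq\rho H$ for all $h$.
\end{itemize}
Assumption \textbf{(A2)} is a weak form of self-concordance. It plays the role of (A5) in \citet{GT}, and the lower bound in \textbf{(A3)} plays the role of their (A6'). The constants $b,\sigma,M,\alpha,\rho$ are unchanged by an invertible linear change of the parameter, so they carry no information on the spectrum of $H$.

Throughout, $C$ denotes a universal constant that may change from line to line.

\section{Adaptive stochastic gradient algorithms}\label{sec:algo}
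\subsection{The algorithms}
Let $\F_k=\sigma(X_1,\dots,X_k)$. Fix $\theta_0\in\R^d$ and $\eta,\eps>0$, and put $D=\|\theta_0-\theta\|$. Let $(R_k)$ be an adapted sequence of symmetric matrices with $R_0=\eps I$ and $\Delta_k:=R_k-R_{k-1}\succeq0$. We study
\begin{equation}\label{eq:algo}
g_k=\nabla_hg(X_k,\theta_{k-1}),\qquad \theta_k=\theta_{k-1}-\eta R_k^{-1}g_k,\qquad \bt_n=\frac1n\sum_{k=0}^{n-1}\theta_k .
\end{equation}
Given a partition of the coordinates into blocks, let $\cP$ be the map that sets to zero the entries of a matrix outside the diagonal blocks. Adagrad is the choice
\begin{equation}\label{eq:ada}
\Sigma_k=\sum_{j=1}^kg_jg_j^T,\qquad S_k=\eps^2I+\cP(\Sigma_k),\qquad R_k=S_k^{1/2}.
\end{equation}
One block gives full-matrix Adagrad and $d$ blocks give diagonal Adagrad. Let $\chi\ge1$ be the smallest number such that
\[
\cP(H)\preceq\chi H .
\]
For full-matrix Adagrad, $\chi=1$. For diagonal Adagrad, $1/\chi$ is the smallest eigenvalue of the matrix with entries $H_{ij}/\sqrt{H_{ii}H_{jj}}$, so $\chi$ does not depend on the scales of the coordinates.

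\citet{DHS} also give a dual averaging form, in which the update of $\theta_k$ is replaced by
\begin{equation}\label{eq:da}
\theta_k=\theta_0-\eta R_k^{-1}\sum_{j=1}^kg_j .
\end{equation}

\subsection{Convergence results}
\subsubsection{A general convergence result}
We begin with an arbitrary increasing sequence $(R_k)$. Write $x_k=\theta_k-\theta$, $V_k=V(\theta_k)$ and $\bD_k=\E[\Delta_k|\F_{k-1}]$. Fix $n\ge1$, a constant $c_0>0$, and nonnegative numbers $\Gamma,\beta,p_1,\dots,p_n$ such that $\beta\sum_{k\le n}p_k\le c_0\eta$. Consider the following conditions.
\begin{itemize}
\item[\textbf{(H1)}] $\Delta_k\preceq c_0R_{k-1}$ for all $k\le n$, and $\sum_{k=1}^ng_k^TR_{k-1}^{-1}g_k\le\Gamma$.
\item[\textbf{(H2)}] For all $1\le k\le n$:
\begin{itemize}
\item[\textbf{(H2a)}] $\bD_k\preceq\beta H$, \ $\bD_k\preceq p_kR_{k-1}$ \ and \ $\E[\Delta_kH^{-1}\Delta_k|\F_{k-1}]\preceq c_0\eta R_{k-1}$;
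\item[\textbf{(H2b)}] $x_{k-1}^T\bD_kx_{k-1}\le\eta V_{k-1}$.
\end{itemize}
\item[\textbf{(H3)}] $R_n\preceq2(\eps I+\eta nH)$.
\end{itemize}
The last two conditions say that $R_k$ grows more slowly than the Newton preconditioner $\eta kH$. None of them asks that $R_k$ converge after normalization.

\begin{theo}\label{th:gen}
There is a universal $c_0\in(0,1/128]$ with the following property. Suppose that \textbf{(A1)} and \textbf{(A2)} hold and that \textbf{(H1)} holds almost surely. Let $\mathcal E$ be the event on which \textbf{(H2)} and \textbf{(H3)} hold. Then algorithm \eqref{eq:algo} satisfies
\[
\E\big[\cR(\bt_n)\mathbf 1_{\mathcal E}\big]\le C\left(\frac{\sigma^2}{n}+\frac{\eps D^2}{\eta n}+M^2\Big(\frac{\eps D^2}{\eta n}+\frac{\eta\Gamma}{n}\Big)^2\right).
\]
\end{theo}
The quantity in the inner parentheses is the usual bound on the average regret. It enters through its square, so a regret of order $\sqrt n$ is enough for the rate $1/n$.

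\subsubsection{Convergence results for Adagrad}
Set $r=\rho/\alpha$ and $\Lambda=4\log(2dn)$. For a large enough universal constant $C_0$, define
\begin{equation}\label{eq:eps}
\eps_n=C_0r^2\left(\frac{\chi\rho\Lambda}{\eta}+bB\sqrt{\frac{\Lambda}{\alpha}}+MB\sqrt{\chi\rho}\,\Big(\frac D\eta+\sqrt\Lambda\Big)\right).
\end{equation}

\begin{theo}\label{th:ada}
Suppose that \textbf{(A1)} to \textbf{(A3)} hold. For all $n\ge1$, $\eta>0$ and $\eps\ge\eps_n$, the Adagrad algorithm \eqref{eq:algo}--\eqref{eq:ada} satisfies
\[
\E\big[\cR(\bt_n)\big]\le C\left(\frac{\sigma^2+dM^2\eta^2B^2}{n}+\frac{\eps D^2}{\eta n}+M^2\Big(\frac{\eps D^2}{\eta n}\Big)^2+\frac{\eta B}{n^2}\right).
\]
\end{theo}
With $\eps=\eps_n$ the bound is $O(\log n/n)$. The constants of the problem need not be known exactly, since any larger $\eps$ is allowed. For full-matrix Adagrad, neither the bound nor $\eps_n$ involves $\lambda_{\min}(H)$, even through a logarithm. For the diagonal version, some dependence on $\chi$ is necessary.

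\begin{prop}\label{prop:counter}
Let $\eta>0$. For all large enough $n$ there is a problem in dimension $2$, with $D=1$, which satisfies \textbf{(A1)} to \textbf{(A3)} with numerical constants and on which diagonal Adagrad has, for every $\eps>0$,
\[
\E\|\bt_n-\theta\|_H^2\ge\frac{1}{160\,\eta\sqrt n}.
\]
\end{prop}
On these problems, full-matrix Adagrad has error $O(\log n/n)$ by Theorem~\ref{th:ada}.

\subsubsection{Convergence results for the dual averaging form}
For the update \eqref{eq:da}, Assumption \textbf{(A3)} is not needed and $\eps$ need not depend on $n$.

\begin{theo}\label{th:da}
Suppose that \textbf{(A1)} and \textbf{(A2)} hold. Let $\eta>0$ and $\eps\ge B$. The full-matrix algorithm \eqref{eq:ada}--\eqref{eq:da} satisfies, for all $n\ge1$,
\begin{multline*}
\E\big[\cR(\bt_n)\big]\le C\Big(1+\frac{b^2}{\eps\eta}\Big)\bigg(\frac{\sigma^2}{n}\Big(1+\frac{D^2}{\eta^2}\log^2(2n)\Big)\\
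+\frac{M^2B^2}{n}\Big(d\eta^2+\frac{D^4}{\eta^2}\Big)+\frac{\eps D^2}{\eta n}+M^2\Big(\frac{\eps D^2}{\eta n}\Big)^2\bigg).
\end{multline*}
\end{theo}

\section{Application to generalized linear models}\label{sec:glm}
An observation is now a pair $(X,Y)\in\R^d\times\R$. Let $G(h)=\E[\ell(Y,X^Th)-\ell(Y,0)]$, where $\ell(y,\cdot)$ is convex and $1$-Lipschitz, and suppose that $G$ has a minimizer $\theta$. Set
\[
\varphi_X(t)=\E\big[\ell(Y,X^T\theta+t)-\ell(Y,X^T\theta)\,\big|\,X\big],\qquad \psi_X(t)=\varphi_X(t)-\varphi_X'(0)t .
\]
\begin{itemize}
\item[\textbf{(GLM1)}] There are $a,c>0$ such that, almost surely, $\varphi_X$ is of class $C^2$, $\varphi_X''\le a$, and $|\varphi_X'(t)-\varphi_X'(0)-\varphi_X''(0)t|\le c\,\psi_X(t)$ for all $t$.
\item[\textbf{(GLM2)}] The matrix $H=\E[\varphi_X''(0)XX^T]$ is positive definite. Almost surely $\|X\|\le B$ and $\|X\|_*\le b$. Moreover $\E(X^Th)^4\le K^4\|h\|_H^4$ for all $h$.
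\end{itemize}
We call $b^2$ the leverage and $K^4$ the kurtosis. Both are invariant under invertible linear transformations of the covariates. \citet{BM} use moment conditions of the same kind.

\begin{lem}\label{lem:glm}
Under \textbf{(GLM1)} and \textbf{(GLM2)}, Assumptions \textbf{(A1)}, \textbf{(A2)} and the upper bound in \textbf{(A3)} hold with $\sigma^2=K^2d$, $M=caK^3+2c^2\sqrt a\,K^4$ and $\rho=K^2$.
\end{lem}

In logistic regression, $Y\in\{0,1\}$ and $\ell(y,t)=\log(1+e^t)-yt$. Write $\sig(t)=1/(1+e^{-t})$.

\begin{theo}\label{th:log}
Consider logistic regression under \textbf{(GLM2)}, and let $\eta>0$.
\begin{enumerate}
\item[(i)] Suppose that $\operatorname{Var}(Y|X)\ge\alpha\sig'(X^T\theta)$ almost surely for some $\alpha>0$. This holds with $\alpha=1$ if the model is well specified. If $n\ge\Lambda+b\sqrt\Lambda$, then Adagrad with $\eps=\eps_n$ satisfies
\[
\E\big[\cR(\bt_n)\big]\le C'\,\frac{d+b\sqrt\Lambda+\Lambda}{n},
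\]
where $C'$ is bounded by a polynomial in $K$, $1/\alpha$, $\chi$, $\eta B$ and $D/\eta$.
\item[(ii)] With no condition on $\operatorname{Var}(Y|X)$, the full-matrix dual averaging form with $\eps=\max\{B,b^2/\eta\}$ satisfies $\E[\cR(\bt_n)]\le C''(d\log^2(2n)+b^2)/n$ for all $n\ge b^2$, where $C''$ is bounded by a polynomial in $K$, $\eta B$ and $D/\eta$.
\end{enumerate}
\end{theo}
When $b^2=O(d)$ and the arguments of $C'$ are bounded, the rate in (i) is $(d+\log n)/n$. For comparison, the excess risk of the maximum likelihood estimator in the well-specified model is asymptotically of order $d/n$.

\section{Application to quantile regression}\label{sec:quant}
Let $\tau\in(0,1)$ and $\ell(y,t)=(\mathbf 1_{y\le t}-\tau)(t-y)$. Suppose that, given $X$, the residual $Y-X^T\theta$ has $\tau$-quantile $0$ and a density $f_X$. Then $H=\E[f_X(0)XX^T]$. The loss is piecewise linear, so Newton methods built on second derivatives of the sample losses do not apply.

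\begin{theo}\label{th:quant}
Suppose that \textbf{(GLM2)} holds and that, almost surely, $f_X$ is $L_f$-Lipschitz with $f_X\le a$ and $f_X(0)\ge f_0>0$. Then the bounds (i) and (ii) of Theorem~\ref{th:log} hold for quantile regression, with $\alpha=\min\{\tau,1-\tau\}^2/a$, for the same choices of $\eps$ and the same ranges of $n$. The constants $C'$ and $C''$ depend in addition on $a$, $L_f$ and $1/f_0$.
\end{theo}

\section{Proofs}\label{sec:proofs}
We use two classical martingale inequalities. A real martingale started at $0$ with increments $d_k$ satisfies $\E\max_m|\sum_{k\le m}d_k|\le C\,\E(\sum_kd_k^2)^{1/2}$ \citep{Davis}. A nonnegative supermartingale started at $z$ ever exceeds $z'$ with probability at most $z/z'$ (Ville's inequality). We also use that
\begin{equation}\label{eq:sq}
0\preceq Q\preceq\beta H\quad\Longrightarrow\quad QH^{-1}Q\preceq\beta Q .
\end{equation}

Let $x=h-\theta$. By \textbf{(A2)} and convexity, for $t\in[0,1]$,
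\[
\tfrac{d}{dt}V(\theta+tx)\ge t\|x\|_H^2-M\|x\|_HV(\theta+tx)\ge t\|x\|_H^2-tM\|x\|_HV(h).
\]
Integration gives $\|x\|_H^2\le V(h)(2+M\|x\|_H)$. In the other direction, $V(h)\le\langle\nabla G(h),x\rangle\le\|x\|_H^2+MV(h)\|x\|_H$. By Young's inequality,
\begin{equation}\label{eq:growth}
\|x\|_H^2\le4V(h)+M^2V(h)^2,\qquad V(h)\le\tfrac32\|x\|_H^2+\tfrac12M^2V(h)^2 .
\end{equation}

In all the proofs, $w_k=R_kx_k$ and $W_k=x_k^TR_kx_k$. The letter $T$ denotes a random time with values in $\{1,\dots,n+1\}$ such that $\{k<T\}\in\F_{k-1}$ for $1\le k\le n$, and $\sum'$ is the sum over $1\le k<T$. The next lemma is the main tool. It covers both forms of the algorithm.

\begin{lem}\label{lem:dual}
Suppose that \textbf{(A1)} and \textbf{(A2)} hold, that $x_k$ and $R_k$ are bounded random variables, and that
\[
w_k=w_{k-1}+y_k-\eta g_k
\]
for an adapted sequence $(y_k)$. Take either $\overline y_k=y_k$ for all $k$, or $\overline y_k=\E[y_k|\F_{k-1}]$ for all $k$. Set $\Psi=\sum'\|\overline y_k\|_*$, $\mathcal V=\eta\sum'V_{k-1}$ and
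\[
\Theta^2=\eta n\eps D^2+\eta^2\sigma^2n+M^2\E\mathcal V^2+\E\Psi^2+\E\sum\nolimits'\|y_k\|_*^2 .
\]
Then $\eta\,\E\sum'W_{k-1}\le C\Theta^2$. Moreover, for $\kappa\ge1$ and $\mathcal E_\kappa=\{T=n+1,\ R_n\preceq\kappa(\eps I+\eta nH)\}$,
\[
\E\big[\cR(\bt_n)\mathbf 1_{\mathcal E_\kappa}\big]\le\frac{C\kappa\,\Theta^2}{\eta^2n^2}.
\]
\end{lem}

\begin{proof}
\emph{The Lyapunov function.} Define
\[
N_k=H+\frac{R_k}{\eta n},\qquad U_k=w_k^TN_k^{-1}w_k,\qquad E_k=w_k^TN_k^{-1}Hx_k .
\]
Substituting $H=N_k-R_k/(\eta n)$ gives $E_k=W_k-U_k/(\eta n)$. Since $N_k\succeq R_k/(\eta n)$, we have $U_k\le\eta nW_k$. Hence $E_k\ge0$ and $U_0\le\eta n\eps D^2$. Let
\[
Z^2=\max_{0\le m<T}\Big(U_m+2\eta\sum_{k=1}^mE_{k-1}\Big).
\]
The variable $Z$ is bounded, and
\begin{equation}\label{eq:sumW}
\eta\sum\nolimits'W_{k-1}=\eta\sum\nolimits'E_{k-1}+\frac1n\sum\nolimits'U_{k-1}\le2Z^2 .
\end{equation}
Put $\delta_k=\nabla G(\theta_{k-1})-Hx_{k-1}$ and $e_k=y_k-\overline y_k-\eta(g_k-\nabla G(\theta_{k-1}))$, so that
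\begin{equation}\label{eq:dw}
w_k-w_{k-1}=-\eta Hx_{k-1}+\overline y_k-\eta\delta_k+e_k .
\end{equation}
By \textbf{(A2)}, $\|\delta_k\|_*\le MV_{k-1}$. The $e_k$ are martingale differences. Both $\E\sum'\|e_k\|_*^2$ and $\E\sum'\|y_k-\eta g_k\|_*^2$ are at most $2\Theta^2$.

Because $N_k\succeq N_{k-1}$, we have $U_k\le w_k^TN_{k-1}^{-1}w_k$. Expanding the square and using $N_{k-1}\succeq H$, we get
\begin{multline*}
U_k\le U_{k-1}-2\eta E_{k-1}+2\sqrt{U_{k-1}}\big(\|\overline y_k\|_*+\eta MV_{k-1}\big)\\
+2w_{k-1}^TN_{k-1}^{-1}e_k+\|y_k-\eta g_k\|_*^2 .
\end{multline*}
For $k<T$, the martingale increment $w_{k-1}^TN_{k-1}^{-1}e_k$ is at most $Z\|e_k\|_*$ in absolute value. Sum over $k\le m$ and take the maximum over $m<T$. The Davis and Cauchy--Schwarz inequalities give $\E Z^2\le C\Theta^2+C\Theta(\E Z^2)^{1/2}$. Thus $\E Z^2\le C\Theta^2$, and the first claim follows from \eqref{eq:sumW}.

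\emph{The averaged iterate.} We work on $\mathcal E_\kappa$, where $N_n\preceq2\kappa N_0$. Let $\bx=\bt_n-\theta$. Summing \eqref{eq:dw} over $k\le n$ yields
\[
\eta n\|H\bx\|_{N_0^{-1}}\le(1+\sqrt{2\kappa})Z+\Psi+M\mathcal V+\Big\|\sum\nolimits'e_k\Big\|_* .
\]
Write $N_0=H+\lambda I$ with $\lambda=\eps/(\eta n)$. By convexity, the bound $R_k\succeq\eps I$ and \eqref{eq:sumW},
\[
\lambda\|\bx\|^2\le\frac{1}{\eta n^2}\sum\nolimits'W_{k-1}\le\frac{2Z^2}{\eta^2n^2}.
\]
Now $\|\bx\|_H\le\|N_0\bx\|_{N_0^{-1}}\le\|H\bx\|_{N_0^{-1}}+\sqrt\lambda\|\bx\|$, and $\E\|\sum'e_k\|_*^2\le2\Theta^2$ by orthogonality. Therefore $\E[\|\bx\|_H^2\mathbf 1_{\mathcal E_\kappa}]\le C\kappa\Theta^2/(\eta n)^2$. Finally $V(\bt_n)\le\mathcal V/(\eta n)$ by convexity. Inserting this in the right-hand side of the second inequality of \eqref{eq:growth} gives the same bound for $V(\bt_n)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:gen}}\label{sec:pgen}
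Let $T$ be the first $k\le n$ at which \textbf{(H2a)} or \textbf{(H2b)} fails, and $T=n+1$ if there is none. These conditions are $\F_{k-1}$-measurable, as required. By \textbf{(A1)} and \textbf{(H1)}, all the variables below are bounded.

\emph{Step 1: the regret in $L^2$.} Let $\gamma_k=g_k^TR_{k-1}^{-1}g_k$. From \eqref{eq:algo} and $R_k\succeq R_{k-1}$,
\begin{equation}\label{eq:W}
W_k\le W_{k-1}+\zeta_k+\eta^2\gamma_k,\qquad \zeta_k=-2\eta\langle g_k,x_{k-1}\rangle+x_{k-1}^T\Delta_kx_{k-1}.
\end{equation}
For $k<T$, convexity and \textbf{(H2b)} give $\E[\zeta_k|\F_{k-1}]\le-\eta V_{k-1}$. Hence
\[
\Phi:=\max_{0\le m<T}\Big(W_m+\eta\sum_{k=1}^mV_{k-1}\Big)\le\eps D^2+\eta^2\Gamma+\max_{m<T}\Big|\sum_{k=1}^m\big(\zeta_k-\E[\zeta_k|\F_{k-1}]\big)\Big| .
\]
We have $\langle g_k,x_{k-1}\rangle^2\le\gamma_kW_{k-1}$. For $k<T$, \textbf{(H1)} and \textbf{(H2b)} give
\[
\E\big[(x_{k-1}^T\Delta_kx_{k-1})^2\,\big|\,\F_{k-1}\big]\le c_0W_{k-1}\,\eta V_{k-1}.
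\]
It follows that $\E\sum'\zeta_k^2\le8\eta^2\Gamma\,\E\Phi+2c_0\E\Phi^2$. By Doob's inequality,
\[
\|\Phi\|_{L^2}\le\eps D^2+\eta^2\Gamma+2\big(8\eta^2\Gamma\|\Phi\|_{L^2}\big)^{1/2}+2\sqrt{2c_0}\,\|\Phi\|_{L^2}.
\]
As $2\sqrt{2c_0}\le1/4$, we obtain $\|\mathcal V\|_{L^2}\le\|\Phi\|_{L^2}\le C(\eps D^2+\eta^2\Gamma)$.

\emph{Step 2: the growth of the preconditioner.} The recursion of Lemma~\ref{lem:dual} holds with $y_k=\Delta_kx_{k-1}$. Take $\overline y_k=\bD_kx_{k-1}$. For $k<T$, \eqref{eq:sq} and \textbf{(H2a)} give
\[
\|\overline y_k\|_*^2\le\beta p_kW_{k-1},\qquad \E\big[\|y_k\|_*^2\,\big|\,\F_{k-1}\big]\le c_0\eta W_{k-1}.
\]
By the Cauchy--Schwarz inequality, $\Psi^2\le\beta(\sum_kp_k)\sum'W_{k-1}\le c_0\eta\sum'W_{k-1}$. The first claim of Lemma~\ref{lem:dual} then yields
\[
\E\Psi^2+\E\sum\nolimits'\|y_k\|_*^2\le2c_0\eta\,\E\sum\nolimits'W_{k-1}\le2c_0C\Theta^2 ,
\]
where $C$ does not depend on $c_0$. Choose $c_0$ so that $2c_0C\le1/2$. Then
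\[
\Theta^2\le2\big(\eta n\eps D^2+\eta^2\sigma^2n+M^2\E\mathcal V^2\big).
\]
Since $\mathcal E=\mathcal E_2$, the theorem follows from Step 1 and the second claim of Lemma~\ref{lem:dual}. \qed

\subsection{Proof of Theorem \ref{th:ada}}
We check the hypotheses of Theorem~\ref{th:gen} with
\[
\Gamma=3B\sqrt{dn},\qquad \beta=\frac{8r\rho\chi}{\eps},\qquad p_k=\frac{\rho}{\alpha(k-1)+\nu},\qquad\text{where }\ \nu=\frac{\alpha\eps^2}{4\sqrt r\,B^2}.
\]
Assumptions \textbf{(A1)} and \textbf{(A3)} imply $\alpha\le b^2$ and $\alpha\|H\|\le B^2$. If $C_0$ is large enough, $\eps\ge\eps_n$ therefore implies
\begin{equation}\label{eq:cond}
\nu\ge2b^2\Lambda,\qquad \nu\|H\|\le\frac{\eps^2}{4\sqrt r},\qquad \frac{\Lambda B^2}{\eps^2}\le c_0,\qquad \beta r\Lambda\le c_0\eta .
\end{equation}
In particular $\nu\ge\alpha$, so that $p_k\le r/k$ and $\beta\sum_{k\le n}p_k\le\beta r\Lambda\le c_0\eta$. Let $T$ be as in Section~\ref{sec:pgen}. The following four lemmas are proved in Appendix~\ref{sec:tech}.

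\begin{lem}\label{lem:det}
Under \textbf{(A1)} with $\eps\ge B$, the matrices \eqref{eq:ada} satisfy $0\preceq\Delta_k\preceq\frac{B^2}{2\eps^2}R_{k-1}$ and $\sum_{k=1}^ng_k^TR_{k-1}^{-1}g_k\le3B\sqrt{dn}$.
\end{lem}

\begin{lem}\label{lem:conc}
With probability at least $1-2de^{-\Lambda}$, for all $k\ge0$,
\begin{equation}\label{eq:conc}
(\alpha k/2-b^2\Lambda)H\preceq\Sigma_k\preceq(2\rho k+b^2\Lambda)H .
\end{equation}
\end{lem}

\begin{lem}\label{lem:inc}
On the event that \eqref{eq:conc} holds at time $k-1$, condition \textbf{(H2a)} holds at time $k$. On the event that \eqref{eq:conc} holds at time $n$, condition \textbf{(H3)} holds.
\end{lem}

\begin{lem}\label{lem:W}
With probability at least $1-ne^{-\Lambda}$, for all $0\le j<T$,
\[
W_j\le2\eps D^2+64\Lambda j\eta^2B^2/\eps .
\]
\end{lem}

Lemma~\ref{lem:det} and \eqref{eq:cond} give \textbf{(H1)}. The events of Lemmas~\ref{lem:conc} and~\ref{lem:W} hold together with probability at least $1-(2d+n)e^{-\Lambda}\ge1-n^{-3}$. We claim that $T=n+1$ on their intersection.

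Suppose instead that $T=k\le n$. Lemma~\ref{lem:inc} shows that \textbf{(H2a)} holds at time $k$. Together with \eqref{eq:growth}, this gives
\begin{align*}
x_{k-1}^T\bD_kx_{k-1}&\le\min\big\{4\beta V_{k-1}+\beta M^2V_{k-1}^2,\ p_kW_{k-1}\big\}\\
&\le\Big(4\beta+M\sqrt{\beta p_kW_{k-1}}\Big)V_{k-1},
\end{align*}
where we used $\min\{u,v\}\le\sqrt{uv}$. We have $4\beta\le\eta/2$ by \eqref{eq:cond}. Next apply Lemma~\ref{lem:W} with $j=k-1$, and use $p_k\le\rho/\nu$ and $(k-1)p_k\le r$:
\[
M^2\beta p_kW_{k-1}\le\frac{8r\rho\chi M^2B^2}{\eps^2}\big(8r^{3/2}D^2+64r\Lambda\eta^2\big)\le\frac{\eta^2}{4}.
\]
The last inequality follows from \eqref{eq:eps}. Thus \textbf{(H2b)} also holds at time $k$, which contradicts $T=k$.

By Lemma~\ref{lem:inc}, \textbf{(H3)} holds on the same intersection. Hence $\mathbb P(\mathcal E^c)\le n^{-3}$, and Theorem~\ref{th:gen} bounds $\E[\cR(\bt_n)\mathbf 1_{\mathcal E}]$ as announced.

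It remains to treat $\mathcal E^c$. Each step has length at most $\eta B/\eps\le\eta$. Since $\|\nabla G\|\le B$ and $D\le D^2/\eta+\eta$,
\[
V(\bt_n)\le B(D+\eta n)\le\eps D^2/\eta+2\eta Bn .
\]
By \eqref{eq:growth}, $\cR\le5V+M^2V^2$. After multiplication by $n^{-3}$, each resulting term is dominated by a term of the stated bound. \qed

\subsection{Proof of Theorem \ref{th:da}}
Take $T=n+1$. By \eqref{eq:da}, $w_k=R_kx_0-\eta\sum_{j\le k}g_j$. So Lemma~\ref{lem:dual} applies with $y_k=\overline y_k=\Delta_kx_0$. Moreover
\[
R_n\preceq\eps I+\frac{\Sigma_n}{2\eps}\preceq\eps I+\frac{nb^2}{2\eps}H ,
\]
so $\mathcal E_\kappa$ has probability one for $\kappa=1+b^2/(\eps\eta)$. Since $\sum\|y_k\|_*^2\le\Psi^2$, it suffices to bound $\mathcal V$ and $\Psi$.

\emph{Bound on $\mathcal V$.} For every $u\in\R^d$,
\[
2\langle w_k,u\rangle-u^TR_ku=\big(2\langle w_{k-1}-\eta g_k,u\rangle-u^TR_{k-1}u\big)+\big(2x_0^T\Delta_ku-u^T\Delta_ku\big).
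\]
The supremum of the left side is $W_k$. Maximizing the two brackets separately gives
\[
W_k\le W_{k-1}-2\eta\langle g_k,x_{k-1}\rangle+\eta^2\gamma_k+x_0^T\Delta_kx_0 .
\]
We also have $\sum_{k\le n}x_0^T\Delta_kx_0\le D^2\|R_n-\eps I\|\le D^2B\sqrt n$. Step 1 of Section~\ref{sec:pgen} now applies with $\zeta_k=-2\eta\langle g_k,x_{k-1}\rangle$, and the term in $c_0$ is absent. With Lemma~\ref{lem:det}, it gives
\[
\|\mathcal V\|_{L^2}\le C\big(\eps D^2+D^2B\sqrt n+\eta^2B\sqrt{dn}\big).
\]

\emph{Bound on $\Psi$.} The identity $\sqrt s=\frac2\pi\int_0^\infty\frac{s}{s+t^2}\,dt$ yields
\begin{equation}\label{eq:int}
\Delta_k=\frac2\pi\int_0^\infty t^2Q_{k,t}\,dt,\qquad Q_{k,t}=(S_{k-1}+t^2I)^{-1}-(S_k+t^2I)^{-1}\succeq0 .
\end{equation}
Put $s_t=\eps^2+t^2$. The sum $Q_t=\sum_{k\le n}Q_{k,t}=s_t^{-1}I-(\Sigma_n+s_tI)^{-1}$ satisfies $Q_t\preceq s_t^{-1}I$ and $Q_t\preceq s_t^{-2}\Sigma_n$. For any $Q\succeq0$, one has $\|Qx_0\|_*^2\le\Tr(H^{-1}Q)\,x_0^TQx_0$. By the Cauchy--Schwarz inequality and $\|\Sigma_n\|\le n\eps^2$,
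\begin{align*}
t^2\sum_{k\le n}\|Q_{k,t}x_0\|_*&\le t^2\big(\Tr(H^{-1}Q_t)\,x_0^TQ_tx_0\big)^{1/2}\\
&\le D\,\Tr(H^{-1}\Sigma_n)^{1/2}\min\Big\{\frac1\eps,\frac1t,\frac{\eps\sqrt n}{t^2}\Big\}.
\end{align*}
The integral of this minimum over $t>0$ is $2+\frac12\log n$, and $\E\Tr(H^{-1}\Sigma_n)\le n\sigma^2$. Therefore $\E\Psi^2\le CnD^2\sigma^2\log^2(2n)$, and Lemma~\ref{lem:dual} concludes. \qed

\subsection{Proofs of Lemma \ref{lem:glm} and Theorems \ref{th:log} and \ref{th:quant}}
\begin{proof}[Proof of Lemma \ref{lem:glm}]
The stochastic gradient is $X$ times a scalar in $[-1,1]$, and $\E[XX^T]\preceq K^2H$. This gives \textbf{(A1)} and the upper bound in \textbf{(A3)}.

Let $x=h-\theta\ne0$, $t=X^Tx$ and $s=\|x\|_H$. Since $\E[\varphi_X'(0)X]=\nabla G(\theta)=0$, we have $V(h)=\E\psi_X(t)$ and
\[
\nabla G(h)-Hx=\E\big[\big(\varphi_X'(t)-\varphi_X'(0)-\varphi_X''(0)t\big)X\big].
\]
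Also $0\le\psi_X(t)\le\min\{at^2/2,2|t|\}$. By duality and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rem}
\|\nabla G(h)-Hx\|_*\le cK\big(\E\psi_X(t)^2\big)^{1/2}\le cKs^2\min\{aK^2/2,\ 2K/s\}.
\end{equation}
The integration leading to \eqref{eq:growth}, applied to $\psi_X$, gives $\varphi_X''(0)t^2\le\psi_X(t)(2+c|t|)$. Two more applications of the Cauchy--Schwarz inequality yield
\[
s^4=\big(\E[\varphi_X''(0)t^2]\big)^2\le V(h)\,\E\big[\varphi_X''(0)t^2(2+c|t|)\big]\le V(h)\big(2s^2+c\sqrt a\,K^2s^3\big).
\]
So $s^2\le V(h)(2+c\sqrt aK^2s)$. Inserting this in \eqref{eq:rem} gives \textbf{(A2)} with the stated $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:log}]
Here $\varphi_X''(t)=\sig'(X^T\theta+t)\le1/4$ and $|\varphi_X'''|\le\varphi_X''$. By Taylor's formula,
\[
|\varphi_X'(t)-\varphi_X'(0)-\varphi_X''(0)t|=\Big|\int_0^t(t-u)\varphi_X'''(u)\,du\Big|\le\int_0^t(t-u)\varphi_X''(u)\,du=\psi_X(t).
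\]
Thus \textbf{(GLM1)} holds with $a=1/4$ and $c=1$, and Lemma~\ref{lem:glm} applies.

In case (i), $\E[(\sig(X^Th)-Y)^2|X]\ge\operatorname{Var}(Y|X)\ge\alpha\varphi_X''(0)$, which gives the lower bound in \textbf{(A3)}. By \eqref{eq:eps}, $\eps_nD^2/\eta\le C'(\Lambda+b\sqrt\Lambda)$. The claim follows from Theorem~\ref{th:ada}, since the condition on $n$ absorbs the squared term.

In case (ii), $b^2/(\eps\eta)\le1$ and $\eps D^2/\eta\le(D/\eta)^2(\eta B+b^2)$. The claim follows in the same way from Theorem~\ref{th:da}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:quant}]
Here $\varphi_X'(t)=\int_0^tf_X$. Let $t_0=f_0/L_f$. If $|t|\le t_0$, then $|\varphi_X'(t)-f_X(0)t|\le L_ft^2/2$ and $\psi_X(t)\ge f_0t^2/2-L_f|t|^3/6\ge f_0t^2/3$. If $|t|>t_0$, then $|\varphi_X'(t)-f_X(0)t|\le a|t|$, and $\psi_X(t)\ge f_0t_0|t|/3$ by convexity. So \textbf{(GLM1)} holds with $c=3aL_f/f_0^2$.

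The stochastic gradient is $(\mathbf 1_{Y\le X^Th}-\tau)X$, and $H\preceq a\E[XX^T]$. This gives the lower bound in \textbf{(A3)} with the stated $\alpha$. We conclude as for Theorem~\ref{th:log}.
\end{proof}

\appendix
\section{Proofs of technical lemmas}\label{sec:tech}
The map $\cP$ is linear and preserves the Loewner order, the identity and the trace. Fix $k$, set $J_t=(S_{k-1}+t^2I)^{-1}$, and define
\[
\cL(Q)=\frac2\pi\int_0^\infty t^2J_tQJ_t\,dt .
\]
This map is linear, order preserving and $\F_{k-1}$-measurable. For $Q\succeq0$, one has $J_t-(J_t^{-1}+Q)^{-1}\preceq J_tQJ_t$. Also $\frac2\pi\int_0^\infty t^2(s+t^2)^{-2}dt=1/(2\sqrt s)$. Together with \eqref{eq:int}, which is valid for every $\cP$, these facts give
\begin{equation}\label{eq:L}
0\preceq\Delta_k\preceq\cL\big(\cP(g_kg_k^T)\big),\qquad \cL(S_{k-1})=\tfrac12R_{k-1}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:det}}
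The first claim follows from \eqref{eq:L} and $\cP(g_kg_k^T)\preceq B^2I\preceq(B^2/\eps^2)S_{k-1}$. It implies $R_k\preceq\frac32R_{k-1}$, so $g_k^TR_{k-1}^{-1}g_k\le\frac32g_k^TR_k^{-1}g_k$. The matrix $R_k^{-1}$ is block diagonal, and $S_k-S_{k-1}=R_k\Delta_k+\Delta_kR_k-\Delta_k^2$. Hence
\[
g_k^TR_k^{-1}g_k=\Tr\big(R_k^{-1}(S_k-S_{k-1})\big)\le2\Tr\Delta_k .
\]
Finally, $\Tr(R_n-\eps I)\le\Tr(\cP(\Sigma_n)^{1/2})\le(d\Tr\Sigma_n)^{1/2}\le B\sqrt{dn}$. \qed

\subsection{Proof of Lemma \ref{lem:conc}}
We follow the method of \citet{AW}. The matrices $O_k=b^{-2}H^{-1/2}g_kg_k^TH^{-1/2}$ lie between $0$ and $I$. Therefore $e^{-O_k}\preceq I-O_k/2$ and $e^{O_k}\preceq I+2O_k$. By \textbf{(A3)} and the Golden--Thompson inequality $\Tr e^{Q+Q'}\le\Tr(e^Qe^{Q'})$, the processes
\[
e^{\alpha k/(2b^2)}\Tr\exp\Big(-\sum_{j\le k}O_j\Big)\qquad\text{and}\qquad e^{-2\rho k/b^2}\Tr\exp\Big(\sum_{j\le k}O_j\Big)
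\]
are nonnegative supermartingales started at $d$. With probability at least $1-2de^{-\Lambda}$, neither ever exceeds $e^\Lambda$. This implies \eqref{eq:conc}. \qed

\subsection{Proof of Lemma \ref{lem:inc}}
Suppose that \eqref{eq:conc} holds at time $k-1$, which is an event of $\F_{k-1}$. Let $H'=\cP(H)$ and $A=\cP(\Sigma_{k-1})+\nu H'$. Note that $\|H'\|\le\|H\|$. By \eqref{eq:cond} and \eqref{eq:conc},
\begin{equation}\label{eq:A}
qH'\preceq A\preceq4rqH',\qquad\text{where }\ q=\tfrac12\big(\alpha(k-1)+\nu\big).
\end{equation}
Since $\nu H'\preceq\eps^2I$, we have $S_{k-1}\succeq A\succeq qH'$. By \eqref{eq:L} and \textbf{(A3)},
\[
\bD_k\preceq\rho\,\cL(H')\preceq\frac{\rho}{2q}R_{k-1}=p_kR_{k-1}.
\]

We next show that the resolvent $J_t$ is bounded in the norm of $H'$, although it need not commute with $H'$. Let $u=J_tx$ and $s_t=\eps^2+t^2$. Then $(A+s_tI)u=x+\nu H'u$, and so $s_t\|u\|_A\le\|x+\nu H'u\|_A$. By \eqref{eq:A} and \eqref{eq:cond},
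\[
s_t\|u\|_{H'}\le2\sqrt r\big(\|x\|_{H'}+\nu\|H\|\,\|u\|_{H'}\big)\le2\sqrt r\,\|x\|_{H'}+\tfrac12s_t\|u\|_{H'} .
\]
Thus $J_tH'J_t\preceq16r\,s_t^{-2}H'$. Integrating, and using $H'\preceq\chi H$, we get
\[
\cL(H')\preceq\frac{8r\chi}{\eps}H=\frac\beta\rho H .
\]
This proves $\bD_k\preceq\beta H$. As $g_kg_k^T\preceq b^2H$, it also gives $\Delta_k\preceq(b^2\beta/\rho)H$. By \eqref{eq:sq} and \eqref{eq:cond},
\[
\E[\Delta_kH^{-1}\Delta_k|\F_{k-1}]\preceq\frac{b^2\beta}{\rho}\,p_kR_{k-1}\preceq\frac{b^2\beta}{\nu}R_{k-1}\preceq c_0\eta R_{k-1}.
\]
So \textbf{(H2a)} holds. Finally, if \eqref{eq:conc} holds at time $n$, then
\[
R_n\preceq\eps I+\frac{\cP(\Sigma_n)}{2\eps}\preceq\Big(\eps+\frac{b^2\Lambda\|H\|}{2\eps}\Big)I+\frac{\rho\chi n}{\eps}H .
\]
By \eqref{eq:cond}, this implies \textbf{(H3)}. \qed

\subsection{Proof of Lemma \ref{lem:W}}
The case $j=0$ is clear. Fix $1\le j\le n$, and set $\omega=2\eps D^2+64\Lambda j\eta^2B^2/\eps$ and $t=4\Lambda/\omega$. Let $I_k$ be the indicator of the event $\{k<T,\ \max_{i<k}W_i\le\omega\}\in\F_{k-1}$.

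When $I_k=1$, we have $|\langle g_k,x_{k-1}\rangle|\le B\sqrt{\omega/\eps}$. By Lemma~\ref{lem:det} and \eqref{eq:cond}, we also have $0\le2t\,x_{k-1}^T\Delta_kx_{k-1}\le4\Lambda B^2/\eps^2\le1$. Hoeffding's lemma and convexity give the first inequality below. The bound $e^u\le1+2u$ on $[0,1]$ and \textbf{(H2b)} give the second:
\begin{align*}
\E\big[e^{-4t\eta\langle g_k,x_{k-1}\rangle}\,\big|\,\F_{k-1}\big]&\le\exp\big(-4t\eta V_{k-1}+8t^2\eta^2B^2\omega/\eps\big),\\
\E\big[e^{2t\,x_{k-1}^T\Delta_kx_{k-1}}\,\big|\,\F_{k-1}\big]&\le\exp(4t\eta V_{k-1}).
\end{align*}
By the Cauchy--Schwarz inequality, $\E[e^{tI_k\zeta_k}|\F_{k-1}]\le\exp(4t^2\eta^2B^2\omega/\eps)\le e^{\Lambda/j}$. Hence $\E\exp(t\sum_{k\le j}I_k\zeta_k)\le e^\Lambda$.

Suppose that $j<T$ and $W_j>\omega$, and let $m\le j$ be the first index with $W_m>\omega$. Then $I_k=\mathbf 1_{k\le m}$, and \eqref{eq:W} gives
\[
\sum_{k\le j}I_k\zeta_k\ge\omega-\eps D^2-j\eta^2B^2/\eps\ge\omega/2 .
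\]
By Markov's inequality, this has probability at most $e^{\Lambda-t\omega/2}=e^{-\Lambda}$. A union bound over $j$ ends the proof. \qed

\section{Counter-example for diagonal Adagrad with correlated covariates}
We prove Proposition~\ref{prop:counter}. Let $u_\pm=(1,\pm1)^T/\sqrt2$ and $\lambda=1/(10\eta\sqrt n)$, with $n$ large enough that $\lambda\le1/16$. Let $\xi,\xi'$ be independent uniform signs, and set
\[
X=\xi u_++\sqrt\lambda\,\xi'u_- .
\]
Let $Y$ be independent of $X$ with distribution function $\sig$. We consider median regression ($\tau=1/2$) started at $\theta_0=u_-$. Then $\theta=0$, $H=\frac14(u_+u_+^T+\lambda u_-u_-^T)$, $\|X\|^2\le2$ and $\|X\|_*^2=8$. So \textbf{(GLM2)} holds with $K=b=\sqrt8$. By Lemma~\ref{lem:glm} and the proof of Theorem~\ref{th:quant}, Assumptions \textbf{(A1)} to \textbf{(A3)} hold with numerical constants.

Since $g_k=\pm X_k/2$, the two diagonal entries of $S_k$ are $c_k\pm\sqrt\lambda\,\Xi_k/4$, where
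\[
c_k=\eps^2+k(1+\lambda)/8,\qquad \Xi_k=\sum_{j\le k}\xi_j\xi_j' .
\]
Both entries are at least $k/16$. The mean value theorem gives $\|R_k^{-1}-c_k^{-1/2}I\|\le8\sqrt\lambda\,|\Xi_k|k^{-3/2}$, whose expectation is at most $8\sqrt\lambda/k$.

Let $z_k=\langle\theta_k,u_-\rangle$, so that $z_0=1$. We have $\|g_k\|\le1$ and $|\langle g_k,u_-\rangle|\le\sqrt\lambda/2$. Averaging over $\xi_k'$ and using $\sig'\le1/4$ gives $|\E[\langle g_k,u_-\rangle|\F_{k-1}]|\le\lambda|z_{k-1}|/4$. In the recursion for $z_k$, replace $R_k^{-1}$ by $c_k^{-1/2}I$, and split the result into its drift and its martingale part. With $v=\max_{k\le n}\E|z_k-1|$ and $c_k\ge k/8$, we obtain
\[
v\le\frac{\eta\lambda}{4}(1+v)\sum_{k\le n}\sqrt{\frac8k}+\frac{\eta\sqrt\lambda}{2}\Big(\sum_{k\le n}\frac8k\Big)^{1/2}+\sum_{k\le n}\frac{8\eta\sqrt\lambda}{k}\le\frac{1+v}{5}+10\eta\sqrt\lambda\,(1+\log n).
\]
The last term tends to $0$ and does not depend on $\eps$. For large $n$ we thus have $v\le1/2$, and so $\E\langle\bt_n,u_-\rangle\ge1/2$. By Jensen's inequality, $\E\|\bt_n-\theta\|_H^2\ge\lambda/16$. \qed

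\begin{thebibliography}{99}
\bibitem[Ahlswede and Winter(2002)]{AW} Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. \emph{IEEE Transactions on Information Theory}, 48.
\bibitem[An and Huo(2026)]{AH} An, S. and Huo, X. (2026). When does dynamic preconditioning preserve the Polyak--Ruppert CLT? A stabilization threshold. arXiv:2604.23498.
\bibitem[Bach(2010)]{Bach10} Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4.
\bibitem[Bach(2014)]{Bach14} Bach, F. (2014). Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression. \emph{Journal of Machine Learning Research}, 15.
\bibitem[Bach and Moulines(2013)]{BM} Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. \emph{Advances in Neural Information Processing Systems}.
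\bibitem[Bercu et~al.(2020)]{BGP} Bercu, B., Godichon-Baggioni, A. and Portier, B. (2020). An efficient stochastic Newton algorithm for parameter estimation in logistic regressions. \emph{SIAM Journal on Control and Optimization}, 58.
\bibitem[Davis(1970)]{Davis} Davis, B. (1970). On the integrability of the martingale square function. \emph{Israel Journal of Mathematics}, 8.
\bibitem[Duchi et~al.(2011)]{DHS} Duchi, J., Hazan, E. and Singer, Y. (2011). Adaptive subgradient methods for online learning and stochastic optimization. \emph{Journal of Machine Learning Research}, 12.
\bibitem[Flammarion and Bach(2017)]{FB} Flammarion, N. and Bach, F. (2017). Stochastic composite least-squares regression with convergence rate $O(1/n)$. \emph{Conference on Learning Theory}.
\bibitem[Godichon-Baggioni et~al.(2024)]{GLP} Godichon-Baggioni, A., Lu, W. and Portier, B. (2024). A Full Adagrad algorithm with $O(Nd)$ operations. arXiv:2405.01908.
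\bibitem[Godichon-Baggioni and Tarrago(2023)]{GT} Godichon-Baggioni, A. and Tarrago, P. (2023). Non asymptotic analysis of adaptive stochastic gradient algorithms and applications. arXiv:2303.01370.
\bibitem[Koolen et~al.(2016)]{KGE} Koolen, W., Gr\"unwald, P. and van Erven, T. (2016). Combining adversarial guarantees and stochastic fast rates in online learning. \emph{Advances in Neural Information Processing Systems}.
\bibitem[Liu et~al.(2024)]{LPZ} Liu, Y., Pan, R. and Zhang, T. (2024). AdaGrad under anisotropic smoothness. arXiv:2406.15244.
\bibitem[McMahan and Streeter(2010)]{MS} McMahan, H.~B. and Streeter, M. (2010). Adaptive bound optimization for online convex optimization. \emph{Conference on Learning Theory}.
\bibitem[Ou and Wang(2026)]{OW} Ou, W. and Wang, X. (2026). Revisiting AdaGrad in stochastic convex optimization: last iterates, high probability, and lower bounds. arXiv:2609.32729.
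\bibitem[Polyak and Juditsky(1992)]{PJ} Polyak, B. and Juditsky, A. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 30.
\bibitem[Robbins and Monro(1951)]{RM} Robbins, H. and Monro, S. (1951). A stochastic approximation method. \emph{Annals of Mathematical Statistics}, 22.
\end{thebibliography}

\end{document}
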